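# Limits of Elicitable Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

Under mild conditions, a real-valued property of a distribution is elicitable as soon as its level sets are convex. This fails for vector-valued properties, but the standard counterexample is fragile: near any point, an arbitrarily small perturbation makes it elicitable. We therefore ask which properties can be elicited with arbitrarily small bias, without increasing the dimension of the report.

We answer this question locally, up to a nowhere dense set, for analytic full-rank properties with convex level sets on finite-dimensional families of distributions. The limits of elicitable properties are exactly those computed in stages, where each stage either maximizes an expected score, or maximizes an elicitable scalar and reports both the maximizer and the maximum. The second kind of stage yields limits that are not even lexicographically elicitable. The characterization also gives an eigenvalue test, which shows that convex maximal level sets do not suffice for approximate elicitation, already with four outcomes. Finally, for irreducible properties we show globally that approximate and exact elicitability coincide.

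**Keywords:** Elicitation, property, scoring rule, identification function, approximation, convex analysis.

## 1. Introduction

A property of a distribution is elicitable if it is the unique maximizer of an expected score. These are the properties that an agent can be paid to report, and that empirical risk minimization can estimate without asymptotic bias. In both applications one would usually accept a bias that can be made as small as desired. An impossibility theorem is thus much more serious if it also excludes all nearby properties. In this paper we determine when it does.

Elicitable properties have convex level sets (Osband, 1985), and for real-valued properties the converse holds under mild conditions (Lambert et al., 2008; Steinwart et al., 2014). Lambert et al. asked whether convex maximal level sets suffice for vector-valued properties. Frongillo and Kash (2015, Example 1) gave a counterexample for twice differentiable scores. In terms of a vector $\theta$ of three expectations, it is $\Gamma(\theta)=[\theta_1+f(\theta_3)\theta_2,\ \theta_3]$. Yet for smooth $f$ and small $\eta>0$, the score

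$$2r_2\theta_3-r_2^2+\eta\left(2r_1(\theta_1+f(r_2)\theta_2)-r_1^2\right)$$

locally elicits a property within $O(\eta)$ of $\Gamma$. One might therefore hope that the question of Lambert et al. has a positive answer up to an arbitrarily small error.

Several later counterexamples share this two-step structure, known as conditional elicitability (Emmer et al., 2015; Fissler and Ziegel, 2016). Fissler and Hoga (2024) show that the pair (VaR, CoVaR) is identifiable but not elicitable, and introduce lexicographically ordered scores to handle it. Theirs is the closest notion to ours. In the framework of elicitation complexity (Frongillo and Kash, 2021), Jia (2026) shows that an identifiable elicitable property needs $n$ coordinates to determine the $n$th central moment, although two equations identify that moment together with the mean. These results concern exact elicitation. To our knowledge, the closure of the class of elicitable properties has not been studied.

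The natural guess is that this closure consists of the lexicographically elicitable properties. In Section 3 we describe a second source of limits: one can maximize an elicitable scalar, such as a quantile or a ratio of expectations, over a decision, and report the optimal decision together with the optimal value. The shortest prediction interval, which is not elicitable in general (Brehmer and Gneiting, 2021), has this form. Our main theorem says that these two mechanisms, applied in sequence, account for all limits. We assume no differentiability of the approximating scores and no bounds on them.

Our results are the following.

1. A local characterization of the limits of elicitable properties, in every dimension, up to a nowhere dense set (Theorem 16).
2. A global theorem that an irreducible property is such a limit only if it is elicitable (Theorem 10).
3. An eigenvalue test, which is necessary in general and generically sufficient for pairs on four outcomes (Corollaries 17 and 18). Complex ratios of expectations and instrumental variable regression fail it (Example 1).
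4. A limit that is not lexicographically elicitable on any open set (Example 2).

The next section fixes the setting and collects the classical results we use.

## 2. Background

### 2.1. Scores and properties

Let $\mathcal P$ be a finite-dimensional, relatively open, convex set of distributions on an outcome space $\Omega$, such as the interior of a simplex. We identify $\mathcal P$ with an open subset of $\mathbb R^m$. Every affine function on $\mathcal P$ is the expectation of a bounded function of the outcome. We may therefore specify scores through their expected values, as in the affine framework of Frongillo and Kash (2014).

**Definition 1** *A* score *with report set $\mathcal R\subseteq\mathbb R^k$ is a real-valued function $\mathsf S(r,p)$ that is affine in $p$. It* elicits *$\Gamma:U\to\mathcal R$ on $U\subseteq\mathcal P$ if $\Gamma(p)$ is the unique maximizer of $\mathsf S(\cdot,p)$ for all $p\in U$. The property $\Gamma$ is* identifiable *if there is $V(r,p)\in\mathbb R^k$, affine in $p$, such that $V(r,p)=0\iff\Gamma(p)=r$ for all $r\in\Gamma(U)$ and $p\in U$.*

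The target property $\Gamma:\mathcal P\to\mathbb R^k$ will always satisfy the following analytic version of condition (12) of Frongillo and Kash (2015).

$$\text{Condition: }\ \Gamma\text{ is real-analytic, }\nabla_p\Gamma\text{ has rank }k\text{ everywhere, and each level set }\Gamma_r\text{ is convex.}\tag{1}$$

Write $D(p)=\ker\nabla_p\Gamma$ and $d=m-k$. The level set through $p$ is then $\mathcal P\cap(p+D(p))$, so the level sets are convex maximal and $\Gamma$ is identifiable.

An affine function $a$ *supports* a convex function $G$ at $p$ if $a\le G$ and $a(p)=G(p)$. Its *contact set* is $\{G=a\}$.

### 2.2. Approximate elicitation

Some restriction on the approximants is needed. Every injective property is elicitable, and one can hide the entire distribution in the low-order digits of a report; cf. (Frongillo and Kash, 2021). We allow either of two standard restrictions.

**Definition 2** *The property $\Gamma$ is* approximately elicitable *on an open convex set $U\subseteq\mathcal P$ if there are properties $\Gamma_n:U\to\mathbb R^k$, elicited by scores $\mathsf S_n$, such that one of the following holds.*

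*(a) Each report set contains $\Gamma(U)$, each $\mathsf S_n(\cdot,p)$ is continuous, and $\Gamma_n\to\Gamma$ locally uniformly.*

*(b) Each $\Gamma_n$ is identifiable, and $\psi_n\circ\Gamma_n\to\Gamma$ locally uniformly for some maps $\psi_n$.*

The links $\psi_n$ need be neither continuous nor invertible. Our negative results exclude both alternatives, and the construction in Section 3 achieves both at once. A statement holds *near* $p$ if it holds on some open ball around $p$.

### 2.3. Tools from analysis

An *analytic field of subspaces* has constant dimension and local analytic bases. To *shrink* an open set is to replace it by a nonempty open subset. Any analytic matrix function has constant rank after shrinking.

**Theorem 3 (Riquier (1910); Janet (1929))** *Consider finitely many homogeneous linear partial differential equations for one unknown function, with analytic coefficients on an open set $O$. After shrinking $O$, there is an analytic field $J(p)$ of subspaces of second-order Taylor polynomials such that:*

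*(i) each element of $J(p)$ is the Taylor polynomial at $p$ of a local analytic solution;*

*(ii) on any open subset of $O$, a homogeneous linear equation of order at most two with analytic coefficients that holds on $J$ also holds for every distributional solution.*

To obtain this form, complete the system to a Janet basis for a ranking compatible with order, and remove the zeros of the finitely many denominators that occur; see (Robertz, 2014, Section 2.1). The field $J$ is cut out by the resulting expressions for the principal derivatives of order at most two. These are differential consequences of the system, which gives (ii). Riquier's existence theorem, with polynomial initial data, gives (i).

**Theorem 4 (Semialgebraic choice)** *Let $A:O\to\mathbb R^a$ be analytic and $\Sigma\subseteq\mathbb R^a\times\mathbb R^b$ semialgebraic. If for every $p\in O$ there is $y$ with $(A(p),y)\in\Sigma$, then after shrinking $O$ one can choose $y$ analytically in $p$.*

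Indeed, $\Sigma$ has a semialgebraic selection, which is analytic on each of finitely many locally closed analytic strata (Bochnak et al., 1998; van den Dries, 1998). The preimage of some stratum has nonempty interior.

We also use Alexandrov's theorem (Rockafellar and Wets, 1998, Chapter 13). At almost every boundary point of an open convex set, the outer unit normal $\nu$ is unique and differentiable along the boundary. Its derivative is a symmetric positive semi-definite form $\mathrm{II}$ on $\nu^\perp$.

## 3. Multi-stage properties

In this section we construct limits of elicitable properties. The report is built one block at a time, and each block may use the values of the earlier ones.

**Definition 5** *A* sequence of stages *for $\Gamma$ near $p_0$ is an analytic map into $\mathbb R^j$, of rank $j$ and constant on level sets of $\Gamma$, whose coordinates split into consecutive blocks. Writing $x(p)$ for the blocks that precede it, each block must be of one of two kinds.*

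*A* score stage *is a nonempty block $w(p)$ for which there is an analytic $T(x,w,p)$, affine in $p$, with*

$$\nabla_wT=0,\qquad\nabla_w^2T\prec0\qquad\text{at }(x(p),w(p),p).\tag{2}$$

*A* value stage *is a block $(t(p),w(p))$, with $t$ scalar and $w$ possibly empty, for which there is an analytic $T(x,t,w,p)$, affine in $p$, with*

$$T=0,\quad\partial_tT<0,\quad\nabla_wT=0,\quad\nabla^2_wT\prec0\qquad\text{at }(x(p),t(p),w(p),p).\tag{3}$$

*We say $\Gamma$ is* multi-stage *near $p_0$ if it has a sequence of stages with $j=k$.*

When $j=k$, the sequence is $\Gamma$ composed with a local invertible link. In a value stage, the equation $T=0$ identifies an elicitable scalar property $t=\gamma_{x,w}(p)$ for each fixed $x$ and $w$. Condition (3) says that, locally,

$$t(p)=\max_w\gamma_{x(p),w}(p),\qquad w(p)=\operatorname*{argmax}_w\gamma_{x(p),w}(p).$$

The equalities in (2) and (3) form a system $V(r,p)=0$ that is affine in $p$. Order each $t$ before its $w$. At a solution, $\nabla_rV$ is then block lower triangular, with diagonal blocks $\partial_tT$ and $\nabla_w^2T$. By the implicit function theorem, $V$ locally identifies the sequence of stages. In particular, *every sequence of stages has convex level sets near $p_0$*.

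**Proposition 6** *If $\Gamma$ is multi-stage near $p_0$, then it is approximately elicitable near $p_0$, by analytic scores that satisfy both (a) and (b).*

This proof, like most others, is in Appendix A. In each value stage we use the score $e^{\kappa t}T$ with $\kappa$ large, which rewards the agent for pushing $t$ nearly as high as possible while $T$ stays positive. We then add the stages with rapidly decreasing weights, the usual way to approximate a lexicographic optimum. The exponential weight is analogous to the exponential entropies of Lax (1971).

For example, the mean and the $n$th central moment form two score stages, with $T=2w_1\mathbb E_p[\omega]-w_1^2$ and then $T=2w_2\mathbb E_p[(\omega-w_1)^n]-w_2^2$. Locally, two coordinates thus achieve any positive accuracy, whereas exact elicitation needs $n$ (Jia, 2026).

Next, consider the shortest interval $[w-h,w+h]$ of coverage $\alpha$. For analytic densities with positive slope at the left endpoint and negative slope at the right, it satisfies (3) with $t=-h$. The approximating score is $e^{-\kappa h}(\mathbb 1_{|\omega-w|\le h}-\alpha)$. Schlag and van der Weele (2015) use a related product of a width penalty and a coverage indicator to elicit most likely intervals.

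## 4. Irreducible properties

We now turn to necessary conditions. The approximating scores need not converge, so we work with their convex value functions.

Call a nonempty, relatively open, convex $U\subseteq\mathcal P$ a *piece* if its direction space contains $D(p)$ for all $p\in U$. Its level sets are $U_p=U\cap(p+D(p))$.

**Definition 7** *Convex functions $G_n:U\to\mathbb R$ on a piece form an* approximating sequence *if, whenever $p_n\to p$ in $U$ and $a_n$ supports $G_n$ at $p_n$, the contact sets $C_n$ converge to $U_p$. That is, each point of $U_p$ is a limit of points $q_n\in C_n$, and each cluster point in $U$ of any sequence $q_n\in C_n$ lies in $U_p$.*

This notion is preserved by taking subsequences and by restricting to relatively open convex subsets. It is also preserved by *renormalizing*, that is, multiplying each $G_n$ by a positive constant and adding an affine function.

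**Lemma 8** *If $\Gamma$ is approximately elicitable on $U$, then $U$ carries an approximating sequence.*

The next lemma is a version of the compactness of epi-convergence (Rockafellar and Wets, 1998, Chapter 7).

**Lemma 9** *Let $G_n$ be an approximating sequence on a piece $U$ with $\dim U>d$. After taking a subsequence and renormalizing, we have $G_n\ge0$, and there are a nonempty relatively open convex $K\subseteq U$ and a convex $H:K\to\mathbb R$ such that:*

*(i) $G_n\to H$ on $K$ and $G_n\to\infty$ on $U\setminus\overline K$, both locally uniformly;*

*(ii) $K$ is a union of level sets $U_p$, and $H$ is affine on each of them;*

*(iii) if $K=U$, then $H$ is not affine.*

The case $K=U$ will lead to score stages, and the case $K\ne U$ to value stages. For many properties only the first case can occur. If $p$ and $p'$ lie in the same level set, then $\nabla_p\Gamma$ and $\nabla_{p'}\Gamma$ have the same kernel, so there is a unique invertible *comparison matrix* $M(p',p)$ with

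$$\nabla_{p'}\Gamma=M(p',p)\,\nabla_p\Gamma.\tag{4}$$

These matrices record how the identification function of Frongillo and Kash (2015, Proposition 18) depends on the point chosen in each level set. We call $\Gamma$ *irreducible* if, on every level set, they have no common invariant subspace other than $0$ and $\mathbb R^k$.

**Theorem 10** *Let $k\ge2$ and let $\Gamma$ be irreducible. Then $\Gamma$ is approximately elicitable on $\mathcal P$ if and only if it is elicitable on $\mathcal P$.*

This statement is global and has no exceptional set. Its proof needs only continuous differentiability in place of analyticity.

## 5. General vector-valued properties

### 5.1. Finding the next stage

Suppose that we have found a sequence of stages $x:O\to\mathbb R^j$, with $0\le j<k$, on an open ball $O$ where its level sets are convex. We call these level sets *leaves*. They are intersections of $O$ with flats of dimension $m-j>d$. We look for one more stage, starting with the nonsmooth objects supplied by Lemma 9.

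**Definition 11** *Let $U$ be a nonempty relatively open convex subset of a leaf. A* function witness *on $U$ is a convex function that is affine on each $U_p$ but is not affine. A* set witness *on $U$ is a relatively open convex set $K$, with $\emptyset\ne K\subsetneq U$, that is a union of sets $U_p$. An open set* contains *a witness if it contains the corresponding $U$.*

**Lemma 12** *If $O$ carries an approximating sequence, then every nonempty open subset of $O$ contains a witness.*

One cannot prove this by restricting the $G_n$ to a leaf, because their contact sets may cross the leaf at a small angle. Instead we minimize $G_n$ over directions transversal to a face of its limit, and repeat until we reach a leaf.

After shrinking $O$, choose a linear map $q:\mathbb R^m\to\mathbb R^{m-j}$ such that $(x,q)$ is a coordinate system. Then $q$ is an affine coordinate on every leaf. From now on, $\nabla$ and $\nabla^2$ without subscripts denote derivatives in $q$ with $x$ fixed, and we view $D(p)$ as a subspace of $\mathbb R^{m-j}$.

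**Lemma 13** *Near any point of $O$, the sequence $x$ can be extended:*

*(i) by a score stage, if there is an analytic $H:O\to\mathbb R$ such that $\nabla^2H$ is positive semi-definite, has constant nonzero rank, and vanishes on $D$;*

*(ii) by a value stage, if there is an analytic $t:O\to\mathbb R$, constant on level sets, such that $\nabla t\ne0$ and the form $\nabla^2t$ on $(\nabla t)^\perp$ is positive semi-definite of constant rank.*

The witnesses from Lemma 12 are nonsmooth, and those on different leaves are unrelated. The following two lemmas replace them by a single analytic function. Both proofs adapt the idea of facial reduction (Borwein and Wolkowicz, 1981).

**Lemma 14** *If every nonempty open subset of $O$ contains a function witness, then after shrinking $O$ there is a function $H$ as in Lemma 13(i).*

**Lemma 15** *If every nonempty open subset of $O$ contains a set witness, then after shrinking $O$ there is a function $t$ as in Lemma 13(ii).*

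### 5.2. The characterization

We can now prove our main result.

**Theorem 16** *Let $\Gamma$ satisfy condition (1). If $\Gamma$ is multi-stage near a point, then it is approximately elicitable near that point. Conversely, if $\Gamma$ is approximately elicitable on $U$, then it is multi-stage near every point of a dense open subset of $U$.*

**Proof** The first claim is Proposition 6. For the second, the set in question is open, so it suffices to find one of its points in an arbitrary ball $O\subseteq U$. By Lemma 8, $O$ carries an approximating sequence.

Start with the empty sequence of stages. Given a sequence with $j<k$ coordinates, Lemma 12 puts a witness in every open subset of $O$. Either every open subset contains a function witness, or after shrinking $O$ every open subset contains a set witness. Lemma 14 or 15, followed by Lemma 13, extends the sequence on a smaller ball. On a smaller ball still, the extended sequence has convex level sets. After at most $k$ rounds we have $j=k$. ■

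### 5.3. Tests and examples

For a smooth score with nondegenerate Hessian, the symmetry condition of Osband (1985) forces the comparison matrices to have real eigenvalues. The argument is the one by which a convex entropy implies hyperbolicity (Friedrichs and Lax, 1971). Theorem 16 shows that this condition on derivatives survives uniform limits.

**Corollary 17** *If $\Gamma$ is approximately elicitable on $U$, then $M(p',p)$ has only real eigenvalues for all $p\in U$ and all $p'$ in the level set of $p$.*

For pairs there is a converse, which covers the case left out by Theorem 10.

**Corollary 18** *Let $k=2$. If the comparison matrices on each level set have a common real eigenvector, then $\Gamma$ is approximately elicitable near every point of a dense open subset of $\mathcal P$. When $\dim\mathcal P=3$, this conclusion holds if and only if all comparison matrices have real eigenvalues.*

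In the following examples, $\theta\in\mathbb R^3$ is an affine coordinate on the simplex with four outcomes.

**Example 1** *Identify $\mathbb R^2$ with $\mathbb C$ and let*

$$\Gamma(\theta)=\frac{\theta_1+i\theta_2}{1+i\theta_3}.$$

*The level sets lie on lines parametrized by $\theta_3$, and condition (1) holds. The matrix $M(\theta',\theta)$ is multiplication by $(1+i\theta_3)/(1+i\theta_3')$, which is not real when $\theta_3\ne\theta_3'$. By Corollary 17, $\Gamma$ is not approximately elicitable on any open set. In contrast, a ratio of expectations with a positive real denominator has a score for every strictly convex function (Frongillo and Kash, 2015, Theorem 13).*

*The same obstruction affects instrumental variable regression, $\Gamma(p)=\mathbb E_p[ZX^\top]^{-1}\mathbb E_p[ZY]$ with $X,Z\in\mathbb R^k$. Suppose the two moments range jointly over an open set on which the first is invertible. Then $M(p',p)=\mathbb E_{p'}[ZX^\top]^{-1}\mathbb E_p[ZX^\top]$ takes all values near the identity. For $k\ge2$ these include small rotations, so $\Gamma$ is not approximately elicitable.*

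Our last example shows that value stages cannot be omitted from Theorem 16.

**Example 2** *Let*

$$T(t,w,\theta)=\theta_1+\theta_2w-\left(t+\tfrac12w^2\right)-\theta_3\left(tw+\tfrac16w^3\right),$$

*and define $\Gamma=(t,w)$ near $\theta=0$, $(t,w)=0$, by $V=(T,\partial_wT)=0$. This is a single value stage, which maximizes a ratio of expectations, so $\Gamma$ is approximately elicitable near $0$. Along a level set $\theta_3$ varies freely, and*

$$\nabla_rV=-(1+\theta_3w)I-\theta_3\begin{bmatrix}0&0\\1&0\end{bmatrix}.$$

*Suppose some sequence of stages began with a score stage. Viewed as a function $\mathsf S(r,\theta)$, its score would satisfy $\nabla_r\mathsf S=\Lambda(r)V$, with $\Lambda\nabla_rV$ symmetric, semi-definite, and nonzero on level sets. Symmetry for two values of $\theta_3$ gives $\Lambda_{12}=\Lambda_{21}$ and $\Lambda_{22}=0$. Semi-definiteness then gives $\Lambda_{12}=0$. Hence $\partial_w\mathsf S=0$ and $\partial_t\mathsf S=\Lambda_{11}T$, so $\partial_w(\Lambda_{11}T)=0$. Since $T$ and $\partial_wT$ are linearly independent functions of $\theta$, we get $\Lambda=0$, a contradiction.*

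*By Lemmas 13 and 14 with $j=0$, every open set therefore contains a ball $B$ with no function witness. If $\Gamma(p)$ is a maximizer of some score for all $p\in B$, then the value function of that score is affine on $B$. The score is then the same for all reports in $\Gamma(B)$. Applying this to each component of a lexicographic score in turn shows that $\Gamma$ is not lexicographically elicitable on any open set, even by nonsmooth scores.*

Theorem 16 is local, and it leaves a nowhere dense set undecided. On that set the number and type of the stages may change, so we close with the following.

**Question 1** *When can local sequences of stages be combined to approximate $\Gamma$ on all of $\mathcal P$?*

## Appendix A. Omitted material

We use two observations repeatedly. First, a nonnegative affine function on a relatively open convex set vanishes identically if it vanishes at one point. Second, since level sets lie on continuously varying flats, the closure in a piece of a union of level sets is again such a union. The same holds for leaves.

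### Proof of Proposition 6

**Proof** After a link, we may assume that $\Gamma$ is its sequence of stages. Call a smooth function of $(y,z)$ on a compact product *good in $y$* if, for each $z$, it has a unique maximizer $y(z)$, which is interior and has negative definite Hessian. Then $y(z)$ is smooth. Goodness survives perturbations that are small in $C^2$, and these move $y(z)$ uniformly little.

Choose a small closed ball for the $w$ coordinates of the last stage, and then a small closed interval for its $t$ coordinate, if it has one. Continue backward through the stages, and finally choose a small closed ball $Q$ around $p_0$. With the choices made in this order, the implicit function theorem gives the following for all values of the earlier coordinates and all $p\in Q$. Each $T$ is good in $w$. In a value stage, $\mu(t)=\max_wT$ has $\mu'<0$ and an interior zero. Solving the stages in order returns $\Gamma(p)$.

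In each value stage, replace $T$ by $e^{\kappa t}T$. Its maximum over $w$ has derivative $e^{\kappa t}(\kappa\mu+\mu')$ in $t$. For large $\kappa$, the function $\kappa\mu+\mu'$ has negative derivative and vanishes within $O(1/\kappa)$ of the zero of $\mu$, uniformly in the other variables. Thus $e^{\kappa t}T$ is good in $(t,w)$. Maximizing the stages in order now gives a map that tends to $\Gamma$ uniformly on $Q$ as $\kappa\to\infty$.

Fix $\kappa$, and let $T_1(y_1,p)$ and $T_2(y_1,y_2,p)$ be the first two stages. For small $\eta>0$, the function $T_1+\eta\max_{y_2}T_2$ is a $C^2$-small perturbation of $T_1$. Hence $T_1+\eta T_2$ is good in $(y_1,y_2)$, and its maximizer is uniformly close to the sequential one. Merging the remaining stages in the same way gives a good analytic score $\mathsf S$, whose maximizer $\Gamma'$ is as close to $\Gamma$ as desired. This proves (a) on $U=\operatorname{int}Q$.

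For $r\in\Gamma'(U)$, the level set of $\Gamma'$ is closed in the convex set $\{p\in U:\nabla_r\mathsf S(r,p)=0\}$. It is also open in that set, by nondegeneracy and the implicit function theorem. The two sets therefore coincide, so $\nabla_r\mathsf S$ identifies $\Gamma'$. This proves (b). ■

### Proof of Lemma 8

**Proof** Let $G_n(p)=\max_r\mathsf S_n(r,p)$. Suppose $p_n\to p$ and $a_n$ supports $G_n$ at $p_n$. Put $r_n=\Gamma_n(p_n)$ and $L_n=\Gamma_n^{-1}(r_n)$. In both cases of Definition 2, locally uniform convergence implies that cluster points in $U$ of points of $L_n$ lie in $U_p$. It remains to show that $L_n$ is the contact set of $a_n$ for large $n$, and that every $q\in U_p$ is a limit of points of $L_n$.

In case (a), on a given compact subset of $U$ and for large $n$, the map $\Gamma_n$ takes values in a compact subset of the open set $\Gamma(U)$. As the unique maximizer of a continuous function, it is continuous there. Near $p$, the function $G_n$ thus has a continuous selection of subgradients, and so is differentiable. Hence $a_n=\mathsf S_n(r_n,\cdot)$, whose contact set is $L_n$.

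Now let $\sigma$ be a continuous right inverse of $\Gamma$ on a small closed ball around $\Gamma(p)$, with values in $U$ and $\sigma(\Gamma(p))=q$. For large $n$, the map $y\mapsto y-\Gamma_n(\sigma(y))+r_n$ sends this ball continuously into itself. By Brouwer's theorem it has a fixed point $y_n$. Then $\sigma(y_n)\in L_n$ and $y_n\to\Gamma(p)$, so $\sigma(y_n)\to q$.

In case (b), we identify the contact set as in (Jia, 2026, Lemma 5). The set $L_n$ is the intersection of $U$ with a flat of dimension at least $d$. On it, $G_n-a_n$ is affine, nonnegative, and zero at $p_n$, so it vanishes. Conversely, if $G_n(z)=a_n(z)$, then $G_n$ is affine on $[p_n,z]$. The optimal report at the midpoint is then optimal at both ends, so $z\in L_n$.

Finally, choose $d$-dimensional flats through $p_n$ inside $\operatorname{aff}L_n$. Any subsequential limit is a $d$-dimensional flat through $p$ that meets $U$ inside $U_p$. These flats therefore converge to $p+D(p)$, as required. ■

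### Proof of Lemma 9

**Proof** We work in $\operatorname{aff}U$. Take a closed ball $B\subset U$ with center $p_0$, and subtract from $G_n$ a supporting function at $p_0$. Since $B\not\subseteq U_{p_0}$, we have $\max_BG_n>0$ for large $n$. Rescale so that this maximum is $1$.

Pass to a subsequence that converges in $[0,\infty]$ on a countable dense set $Q\subset U$. Let $K$ be the interior of the convex hull of the points of $Q$ with finite limit. Then $\operatorname{int}B\subseteq K$. The $G_n$ are locally bounded on $K$, so they converge there locally uniformly to a convex function $H$ (Rockafellar, 1970, Theorem 10.8).

Suppose that, along some subsequence, $q_n\to q\in U$ and $G_n(q_n)$ is bounded. Fix $\lambda\in(0,1)$. Any $z$ in the open set $(1-\lambda)q+\lambda\operatorname{int}B$ eventually has the form $(1-\lambda)q_n+\lambda b_n$ with $b_n\in B$. So $G_n(z)$ is bounded along the subsequence, and this open set lies in $K$. Letting $\lambda\to0$ gives $q\in\overline K$. This proves (i).

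Let $p\in K$ and let $a_n$ support $G_n$ at $p$. The $a_n$ are bounded, so they have a cluster point $a$. Each $q\in U_p$ is a limit of points $q_n$ with $G_n(q_n)=a_n(q_n)$, so $U_p\subseteq\overline K$. As $U_p$ is relatively open and meets the open convex set $K$, it lies in $K$. Passing to the limit gives $H=a$ on $U_p$, which proves (ii).

If $K=U$, then $H\ge0$, $H(p_0)=0$, and $\max_BH=1$. This proves (iii). ■

### Proof of Theorem 10

**Proof** If $\Gamma$ is elicitable, the constant sequence satisfies (b). For the converse, we first show that a nonempty convex union $Z$ of level sets is either one level set or all of $\mathcal P$.

Let $\Gamma_r\subseteq\overline Z$. Since $\Gamma_r$ is relatively open and convex, the tangent cone $C$ of $\overline Z$ is the same at all $p\in\Gamma_r$. Since $\Gamma$ is a submersion and $Z=\Gamma^{-1}(\Gamma(Z))$, the cone $C$ is the preimage under $\nabla_p\Gamma$ of the tangent cone of $\Gamma(Z)$ at $r$. Let $L$ be either the span of $C$ or the largest subspace contained in $C$. Then $L\supseteq D(p)$, and $\nabla_p\Gamma(L)$ does not depend on $p\in\Gamma_r$. By (4), this image is invariant under all comparison matrices. Hence $L$ is $D(p)$ or $\mathbb R^m$.

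If $Z$ is not a single level set, taking $L$ to be the span shows that $Z$ has nonempty interior. If also $Z\ne\mathcal P$, then $Z$ has a boundary point in $\mathcal P$ at which $C$ is a half-space. The largest subspace in $C$ is then a hyperplane, which is neither $D(p)$ nor $\mathbb R^m$ because $k\ge2$. This proves the claim.

Apply Lemmas 8 and 9 with $U=\mathcal P$. By the claim, $K=\mathcal P$, so $H$ is not affine. Let $\mathsf S(r,\cdot)$ support $H$ at a point of $\Gamma_r$. Its contact set is a convex union of level sets other than $\mathcal P$, and hence equals $\Gamma_r$. Thus $\mathsf S(r,p)\le H(p)$, with equality exactly when $\Gamma(p)=r$. ■

### Proof of Lemma 12

**Proof** The hypothesis passes to smaller balls, so it suffices to find one witness in $O$. Suppose there is none. Consider the pieces $U\subseteq O$ that carry an approximating sequence and whose affine hull contains every leaf that meets $U$. The ball $O$ is one of them. Choose one of minimal dimension, and call the nonempty intersections of leaves with $U$ the leaves of $U$.

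Apply Lemma 9 to $U$. Since there are no witnesses, $K$ is a union of leaves of $U$, and if $K=U$ then $H$ is affine on each leaf. We claim that there is a nonempty convex union $Z$ of leaves of $U$, with $\dim Z<\dim U$, such that after renormalizing again:

- (α) each $z\in Z$ is a limit of points $z_n$ with $G_n(z_n)\to0$;
- (β) $\liminf_n\min_CG_n>0$ for each compact $C\subseteq U\setminus Z$.

Suppose first that $K=U$. Along a line on which $H$ is not affine, its subgradients fill an interval, and each extends to a supporting function on $U$. So $H$ has uncountably many supporting functions. Their contact sets have disjoint interiors, so some supporting function $a$ has a contact set $Z$ of lower dimension. This set is a union of leaves, and $G_n-a$ satisfies (α) and (β).

Suppose next that $K\ne U$. Choose an affine $a$ that is positive on $K$ and zero at some point of $U\cap\partial K$. Then $Z=U\cap\overline K\cap\{a=0\}$ is a union of leaves of lower dimension. Let $\eta_n\downarrow0$ slowly enough that $\eta_nG_n\to\infty$ locally uniformly on $U\setminus\overline K$. The functions $\eta_nG_n+a$ tend to $a$ on $K$, which gives (α) by a diagonal argument. They are at least $a$ everywhere and diverge off $\overline K$, which gives (β). This proves the claim.

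Let $U'$ be a small relatively open ball in $Z$ whose closure lies in the relative interior of a simplex in $Z$ of the same dimension. Let $B$ be a closed ball around $0$ in the directions of $U$ orthogonal to $Z$, small enough that $\overline{U'}+B\subset U$. Define convex functions on $U'$ by

$$G_n'(z)=\min_{b\in B}G_n(z+b).$$

Apply (α) to the vertices of the simplex. For large $n$, the perturbed simplex meets $z+B$ for every $z\in U'$, so convexity gives $\limsup_n\sup_{U'}G_n'\le0$. By (β), the minimizers $b$ therefore tend to $0$, uniformly in $z\in U'$.

Let $a_n$ support $G'_n$ at $z_n\to z\in U'$, let $b_n$ be a minimizer for $z_n$, and put $\tilde a_n(z'+b)=a_n(z')$. Then $\tilde a_n\le G_n$ on $U'+B$, with equality at $z_n+b_n$. This point is interior for large $n$, so $\tilde a_n$ supports $G_n$ on all of $U$. Its contact sets $\tilde C_n$ thus converge to $U_z\subseteq Z$.

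The contact set of $a_n$ is the projection of $\tilde C_n\cap(U'+B)$ to $U'$, and the $B$-components of these points tend uniformly to $0$. These contact sets therefore converge to $U'_z$. So $G'_n$ is an approximating sequence on $U'$. Since $\operatorname{aff}U'=\operatorname{aff}Z$ contains every leaf that meets $U'$, this contradicts the minimality of $U$. ■

### Proof of Lemma 13

**Proof** (i) Let $N=\ker\nabla^2H$. For $p=(x,q)$, define the affine function $\tau_p(q')=H(p)+\nabla H(p)\cdot(q'-q)$. Its derivative along a leaf direction $v$ is the function $q'\mapsto v^\top\nabla^2H\,(q'-q)$. Thus $p\mapsto(x,\tau_p)$ has constant rank, with kernel $N\supseteq D$.

By the constant rank theorem, locally $\tau_p=T(x,w(p),\cdot)$, where $T$ is analytic and $(x,w)$ is an analytic submersion with kernel $N$. In particular, $w$ is constant on level sets. We regard $T$ as affine in the distribution through the linear map $q$.

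Write $\dot w=(\nabla w)v$. Evaluating the derivative of $\tau_p$ at $q'=q$ gives $\nabla_wT\cdot\dot w=0$ for all $v$, so $\nabla_wT(x,w(p),p)=0$. Differentiating this identity along $v$ and pairing with $\dot w$ gives

$$\dot w^\top\nabla_w^2T\,\dot w=-v^\top\nabla^2H\,v.$$

The right side is negative whenever $\dot w\ne0$, so (2) holds.

(ii) Let $N$ be the kernel of the form $\nabla^2t$ on $(\nabla t)^\perp$. Since $t$ is constant along the lines in a level set, semi-definiteness gives $D\subseteq N$. Put $\nu=\nabla t/|\nabla t|$ and $\tau_p(q')=\nu(p)\cdot(q'-q)$. For $v\perp\nabla t$, the derivative of $\tau_p$ along $v$ is $\partial_v\nu\cdot(q'-q)$, where $\partial_v\nu$ is the projection of $\nabla^2t\,v/|\nabla t|$ onto $(\nabla t)^\perp$. Hence $p\mapsto(x,t,\tau_p)$ has kernel $N$.

As before, $\tau_p=T(x,t,w,\cdot)$ for a submersion $(x,t,w)$ with kernel $N$. By construction $T(x,t(p),w(p),p)=0$. Differentiating along an arbitrary leaf direction $v$ gives

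$$\left(\partial_tT+|\nabla t|^{-1}\right)\nabla t\cdot v+\nabla_wT\cdot\dot w=0.$$

So $\partial_tT=-|\nabla t|^{-1}<0$ and $\nabla_wT=0$. Differentiating the last identity along $v\perp\nabla t$ gives $\dot w^\top\nabla^2_wT\,\dot w=-v^\top\nabla^2t\,v/|\nabla t|$. Thus (3) holds. ■

### Proof of Lemma 14

**Proof** The distributional Hessian of a convex function is a positive semi-definite matrix-valued measure. Call an analytic field $E\supseteq D$ on an open subset of $O$ *admissible* if every nonempty open subset of its domain contains a function witness $h$ with $(\nabla^2h)E=0$. Admissibility is preserved by shrinking.

The field $D$ is admissible. Indeed, it is locally spanned by vector fields $v$ that are constant on level sets. For these, $v^\top\nabla^2h\,v=(v\cdot\nabla)^2h=0$, because $h$ is affine on level sets. Semi-definiteness then gives $(\nabla^2h)v=0$.

Choose an admissible $E$ of maximal dimension, and replace $O$ by its domain. Witnesses are not affine, so $\dim E<m-j$. Apply Theorem 3 to the system

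$$(\nabla^2H)E=0\tag{5}$$

for an unknown $H(x,q)$. After shrinking, the $q$-Hessians of the elements of $J(p)$ form an analytic field $\mathcal H(p)$ of spaces of symmetric matrices vanishing on $E(p)$. Suppose some $\mathcal H(p)$ contains a matrix that is positive definite on $E(p)^\perp$. Then Theorem 3(i) gives an analytic solution of (5) whose Hessian is positive definite on $E^\perp$ near $p$, and we are done.

Otherwise, by separation, for each $p$ there is a nonzero positive semi-definite $Y(p)$, with range in $E(p)^\perp$, that is orthogonal to $\mathcal H(p)$. By Theorem 4, after shrinking we may take $Y$ analytic and of constant rank.

Let $h$ be a witness on the leaf $x=x_0$ with $(\nabla^2h)E=0$. Since (5) contains no derivatives in $x$, the distribution $\delta_{x_0}\otimes h$ solves it. Theorem 3(ii) gives $\operatorname{tr}(Y\nabla^2h)=0$, and semi-definiteness gives $(\nabla^2h)Y=0$. So $E\oplus\operatorname{range}Y$ is admissible, contradicting maximality. ■

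### Proof of Lemma 15

**Proof** Call an analytic field $E\supseteq D$ on an open subset of $O$ *admissible* if every nonempty open subset of its domain contains a set witness $K\subset U$ whose normal $\nu$ is orthogonal to $E$ on a set $A\subseteq U\cap\partial K$ of positive surface measure. The field $D$ is admissible, since a supporting hyperplane of $K$ contains the level set of its point of contact. Choose an admissible $E$ of maximal dimension, and replace $O$ by its domain. Its codimension $c$ in $\mathbb R^{m-j}$ is at least $1$.

*Step 1: $E$ is integrable.* We use the almost-everywhere form of the Frobenius argument; cf. (Balogh, 2003). Let $X$ be an analytic section of $E$, and consider a density point of $A$ at which $\nu$ is differentiable. The derivative of $\nu\cdot X$ along the boundary vanishes there, so

$$\mathrm{II}(v,X)=-\nu\cdot(\nabla X)v\qquad\text{for all }v\perp\nu.\tag{6}$$

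By symmetry of $\mathrm{II}$, the normal is orthogonal to $[X,X']$ almost everywhere on $A$, for any two sections $X,X'$. By maximality, $E$ is closed under brackets.

After shrinking, the Frobenius theorem gives an analytic $u:O\to\mathbb R^c$ with $\ker\nabla u=E$. For $\xi\in\mathbb R^c$, put $Q_\xi=\nabla^2(\xi\cdot u)$. At each point of $A$ we have $\nu=(\nabla u)^\top\xi$ for some $\xi\ne0$. Differentiating $(\nabla u)X=0$ and comparing with (6) gives, almost everywhere on $A$,

$$\mathrm{II}(v,e)=v^\top Q_\xi e\qquad\text{for all }v\perp\nu,\ e\in E.\tag{7}$$

*Step 2: constraints on the normal.* Let $N\subseteq E$ be the common kernel of the forms $Q_\xi|_E$ over all $\xi$. After shrinking, it has constant dimension. For $e\in N$ we have $Q_\xi e\perp E$, so $Q_\xi e=(\nabla u)^\top B_e\xi$ for a $c\times c$ matrix $B_e$ that is linear in $e$.

Let $\Xi(p)$ be the set of common eigenvectors $\xi$ of the $B_e$ for which $Q_\xi|_E\succeq0$. At almost every point of $A$, the vector $\xi$ representing $\nu$ lies in $\Xi(p)$. Indeed, (7) gives $Q_\xi|_E\succeq0$. For $e\in N$ it also gives $\mathrm{II}(e,e)=0$, and hence $\mathrm{II}(\cdot,e)=0$. Thus $Q_\xi e$ is parallel to $\nu$, which means that $B_e\xi$ is parallel to $\xi$.

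*Step 3: $\Xi(p)$ has interior for a dense set of $p$.* The $B_e$ have at most $c$ joint eigenspaces, so $\Xi(p)\cup\{0\}$ is a union of at most $c$ convex cones. Suppose that $\Xi(p)$ has empty interior for all $p$ in some open set. Then it is covered by $c$ hyperplanes $y_1^\perp,\dots,y_c^\perp$. This is a semialgebraic condition on the $y_i$ and the matrices above, so by Theorem 4 we may take the $y_i$ analytic after shrinking.

Choose analytic vector fields $X_i$ with $(\nabla u)X_i=y_i$. Almost everywhere on $A$, the normal is orthogonal to some $X_i$. By maximality, no field $E\oplus\mathbb RX_i$ is admissible on any open set. Shrinking once for each $i$, we reach an open set in which no witness has $\nu\perp E\oplus\mathbb RX_i$ on a set of positive measure, for any $i$. This contradicts the admissibility of $E$.

*Step 4: constructing $t$.* Wherever $\Xi(p)$ has interior, all $B_e$ are scalar matrices. By continuity they are scalar throughout $O$. Fix $p_0$ and an interior point $\xi$ of $\Xi(p_0)$. If $e\in E(p_0)$ and $e^\top Q_\xi e=0$, then $e^\top Q_{\xi'}e=0$ for all $\xi'$ near $\xi$, since these values are nonnegative and linear in $\xi'$. Semi-definiteness then gives $e\in N$. So $Q_\xi$ is positive definite on $E/N$ at $p_0$.

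Put $t=\xi\cdot u+C|u-u(p_0)|^2$, which is constant on level sets because $D\subseteq E$. With $\xi'=\xi+2C(u-u(p_0))$, we have

$$\nabla t=(\nabla u)^\top\xi',\qquad\nabla^2t=Q_{\xi'}+2C(\nabla u)^\top\nabla u.$$

Because the $B_e$ are scalar, $\nabla^2t\,e$ is parallel to $\nabla t$ for $e\in N$. So at every point near $p_0$, the form $\nabla^2t$ descends to $(\nabla t)^\perp/N$. At $p_0$, its second term is semi-definite with kernel $E/N$, on which its first term is positive definite. For large $C$, the form is therefore positive definite at $p_0$, and hence nearby. ■

### Proof of Corollary 17

**Proof** By Theorem 16 and continuity, we may assume that $\Gamma$ is multi-stage near $p$. A link only conjugates $M$, so we may take $\Gamma$ to be its sequence of stages. Let $V$ be the system of stage equations. Being affine in the distribution, $V(r,\cdot)$ vanishes on all of $\Gamma_r$ for $r$ near $\Gamma(p)$. Differentiating this identity at $p$ and at $p'$ gives

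$$M(p',p)^{-1}=\nabla_rV(r,p)^{-1}\,\nabla_rV(r,p'),\qquad r=\Gamma(p).$$

Both Jacobians are block lower triangular with symmetric diagonal blocks, and the blocks at $p$ are negative definite. A product of a definite matrix and a symmetric matrix has real eigenvalues, so the same holds for $M(p',p)$. ■

### Proof of Corollary 18

**Proof** Over a small open set of reports, choose analytic right inverses $\sigma_0,\dots,\sigma_d$ of $\Gamma$ with affinely independent values. The function $V(r,p)=\nabla_{\sigma_0(r)}\Gamma\,(p-\sigma_0(r))$ vanishes on $\Gamma_r$. Differentiating gives $M(\sigma_0(r),p)=-\nabla_rV(r,p)$, which is affine in $p\in\Gamma_r$. Since $M(p',p)=M(\sigma_0,p')^{-1}M(\sigma_0,p)$, the common eigenvectors of all comparison matrices are those of $M(\sigma_0,\sigma_i)$ for $1\le i\le d$.

Fix any ball in $\mathcal P$. In dimension two, a common right eigenvector gives a common left eigenvector. By Theorem 4, we can choose one analytically on an open subset of the image of the ball. In the plane, such a field is locally proportional to the gradient of an analytic function $t_0$ without critical points.

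By (4), the gradient of $t=t_0\circ\Gamma$ has constant direction along each level set. Thus $D$ lies in the kernel of the form $\nabla^2t$ on $(\nabla t)^\perp$, so this form has rank at most one. After shrinking and possibly replacing $t$ by $-t$, Lemma 13(ii) gives a value stage.

If the rank is one, this stage has two coordinates. If the rank is zero, the stage is $t$ alone. The level sets of a second coordinate of $\Gamma$ are then hyperplanes in each leaf, and Lemma 13(ii) applies again. In either case $\Gamma$ is multi-stage near some point of the ball, and Proposition 6 proves the first claim.

If $\dim\mathcal P=3$, then $d=1$ and there is only one matrix $M(\sigma_0,\sigma_1)$. Real eigenvalues therefore give a common real eigenvector. The converse follows from Corollary 17 and continuity. ■
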